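\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{cond}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Hajek's Maximal Inequality for Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\gamma>0$, and let $Y$ be a semimartingale started at zero for which $Y+\gamma[Y,Y]$ is a
supermartingale. Hajek showed that $P\{\sup Y\geq a\}\leq 1/(1+\gamma a)$ for $a\geq 0$. A shorter
proof is given here. One integration by parts shows that a certain positive supermartingale, started at
one, has supremum at least $1+\gamma a$ whenever $\sup Y\geq a$, and Ville's inequality gives the bound.
The same computation is used to identify the cases of equality. They are described by Hajek's conditions
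and one more, which is needed for sufficiency: $Y$ tends to $-\infty$ on the event that it never reaches $a$.
\end{abstract}

\noindent\textbf{Keywords:} maximal inequality; supermartingale; quadratic variation; Ville's inequality.\\
\textbf{AMS MSC:} 60G44; 60G42; 60G40.

\section{Introduction}

Processes in this note are c\`adl\`ag and adapted to a filtration $({\cal F}_t:t\geq 0)$ satisfying the
usual conditions, and statements about sample paths hold with probability one. For a semimartingale $Y$,
write $Y_-$ for its left limits, $\Delta Y=Y-Y_-$ for its jumps, $[Y,Y]$ for its quadratic variation, and
$Y^*=\sup_{t\geq 0}Y_t$. The process stopped at a time $T$ is $Y^T$. Background can be found in
\cite{JS,Protter}.

Hajek \cite{Hajek} introduced two ways of asking that the downward drift of a process dominate its
quadratic variation.

\begin{cond}\label{cond.drift}
$Y$ is a semimartingale started at zero, $\gamma>0$, and $Y+\gamma[Y,Y]$ is a supermartingale.
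\end{cond}

\begin{cond}\label{cond.timed}
$Y$ is a semimartingale started at zero, and $\gamma=\mu/\sigma^2$ for positive constants $\mu$ and
$\sigma^2$ that make $Y_t+\mu t$ and $[Y,Y]_t-\sigma^2t$ supermartingales.
\end{cond}

The second is a special case of the first, as is seen by adding the two supermartingales with weights $1$
and $\gamma$. The purpose of this note is to give a short proof of the following result.

\begin{proposition}\label{prop.main}
Assume Condition \ref{cond.drift}. Let $a\geq 0$ and $T=\inf\{t\geq 0:Y_t\geq a\}$.

\noindent (a) The supremum of $Y$ satisfies
\begin{equation}\label{eq.bound}
P\{Y^*\geq a\}\leq\frac{1}{1+\gamma a}.
\end{equation}
(b) There is equality in \eqref{eq.bound} if and only if all of the following hold:
\begin{itemize}
\item[(i)] $Y^T$ has no continuous martingale part, and $Y$ is continuous on $[0,T)$;
\item[(ii)] $Y_T=a$ on $\{T<\infty\}$;
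\item[(iii)] $(Y+\gamma[Y,Y])^T$ is a martingale;
\item[(iv)] $Y_t\to-\infty$ on $\{T=\infty\}$.
\end{itemize}
Under Condition \ref{cond.timed}, (iv) follows from (i) and can be omitted.
\end{proposition}

This is the main result of \cite{Hajek}, with one correction. Part (b) is stated there without (iv). That
statement is right under Condition \ref{cond.timed}, and its ``only if'' half is right under Condition
\ref{cond.drift}. Its ``if'' half fails under Condition \ref{cond.drift}, as Example 2 below shows.

Hajek's proof truncates $Y$ at level $a$, checks that the hypothesis survives, and then estimates the
terms of It\^o's formula for a value function. The proof given here rests on one observation. Take
$\gamma=1$, and consider a gambler who starts with wealth $1$ and, until time $T$, holds $1/(1+a-Y_-)$
units of $Y+[Y,Y]$ per unit of wealth. Then \emph{the wealth multiplied by $1+(a-Y)^+$ never decreases}.
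So $Y$ cannot reach $a$ unless the gambler multiplies the initial wealth by at least $1+a$, in a game
that is at best fair.

Section \ref{sec.examples} contains two examples, and Section \ref{sec.proof} the proof.
Section \ref{sec.discrete} treats discrete time. The proof is compared with Hajek's in
Section \ref{sec.discussion}, and other earlier work is described in Section \ref{sec.related}.

\section{Two big jump examples}\label{sec.examples}

These examples are not needed for the proof. The first is Hajek's extremal process
\cite[Section 2]{Hajek}, run on a different clock. In both, $\gamma=1$ and $a>0$.

\paragraph{Example 1: The bound is attained.}
Let $T$ take values in $(0,\infty]$, with
\[
P\{T>t\}=\frac{a}{1+a}\cdot\frac{1+a+t}{a+t}.
\]
Put $Y_t=-t$ for $t<T$ and $Y_t=a$ for $t\geq T$, and use the augmented filtration of $Y$. Then
\[
Y_t+[Y,Y]_t=(a+T)(1+a+T)\,1_{\{T\leq t\}}-t\wedge T .
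\]
This is a martingale, because $T$ has hazard rate $1/((a+t)(1+a+t))$. Moreover
$P\{Y^*\geq a\}=P\{T<\infty\}=1/(1+a)$.

\paragraph{Example 2: Property (iv) cannot be dropped.}
Stop the process of Example 1 at time $1$. Condition \ref{cond.drift} and properties (i)--(iii) still
hold, but the probability of reaching $a$ is now $1/(1+a)^2$.

\section{A betting process and the proof of Proposition \ref{prop.main}}\label{sec.proof}

Besides integration by parts, part (a) uses two textbook facts.
\begin{itemize}
\item \emph{The stochastic exponential} (\cite{Doleans}, \cite[Theorem I.4.61]{JS}). If $G$ is a
semimartingale and $H$ is bounded and predictable with $H\Delta G>-1$, then $dN=N_-H\,dG$, $N_0=1$, has a
unique solution, and $N$ and $N_-$ are strictly positive. If $G$ is a supermartingale and $H\geq 0$, then
$N$ is a positive local supermartingale, hence a supermartingale.
\item \emph{Ville's inequality} \cite{Ville}. If $N$ is a nonnegative supermartingale, $R$ is a bounded
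stopping time, and $c>0$ is ${\cal F}_R$-measurable, then $P\{\sup_{t\geq R}N_t\geq c\}\leq E[N_R/c]$.
\end{itemize}

The case $a=0$ is trivial, so let $a>0$. Multiplying $Y$ and $a$ by $\gamma$ and stopping at $T$, we may
assume that $\gamma=1$ and $Y=Y^T$. Define
\begin{equation}\label{eq.N}
G=Y+[Y,Y],\qquad W=1+(a-Y)^+,\qquad dN=\frac{N_-}{W_-}\,dG,\quad N_0=1 .
\end{equation}
Since $W\geq 1$ and $\Delta G=\Delta Y+(\Delta Y)^2\geq-\frac14$, the process $N$ is a positive
supermartingale.

\begin{lemma}\label{lem.monotone}
The product $C=NW$, which starts at $1+a$, is nondecreasing.
\end{lemma}

\begin{proof}
The covariation of $[Y,Y]$ with $Y$ is $\sum(\Delta Y)^3$, so $d[G,Y]=(1+\Delta Y)\,d[Y,Y]$. On $[0,T)$
we have $W=1+a-Y$, and integration by parts gives
\begin{equation}\label{eq.before}
\begin{split}
dC&=N_-\,dW+W_-\,dN+d[N,W]\\
&=N_-\Big(-dY+dG-\frac{1+\Delta Y}{W_-}\,d[Y,Y]\Big)
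=\frac{N_-}{W_-}\,(a-Y)\,d[Y,Y]\;\geq\;0 .
\end{split}
\end{equation}
If $T<\infty$, the last jump $u=\Delta Y_T$ is at least $x=a-Y_{T-}\geq 0$, so
\begin{equation}\label{eq.at}
C_T=N_T=N_{T-}\Big(1+\frac{u(1+u)}{1+x}\Big)\;\geq\;N_{T-}(1+x)=C_{T-}.
\end{equation}
After $T$ the product is constant.
\end{proof}

\begin{proof}[Proof of (a)]
By the lemma, $N\geq(1+a)/W$. If $Y^*\geq a$, then $\inf_tW_t=1$, so $\sup_tN_t\geq 1+a$. By Ville's
inequality this has probability at most $1/(1+a)$.
\end{proof}

Part (b) uses one more standard fact.
\begin{itemize}
\item[($*$)] If $V$ is a supermartingale with $[V,V]=0$ on $[0,T)$ and $\Delta V_T\geq 0$ on
$\{T<\infty\}$, then $V$ is nonincreasing on $[0,T)$.
\end{itemize}
Indeed, $V^T$ with its jump at $T$ deleted is a continuous local supermartingale with zero quadratic
variation, so its martingale part vanishes.

\begin{proof}[Proof of (b)]
Property (i) says exactly that $[Y,Y]=0$ on $[0,T)$. The coefficient of $d[Y,Y]$ at the end of
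\eqref{eq.before} is strictly positive there, and \eqref{eq.at} is an equality exactly when $u=x$.
Hence (i) and (ii) together are equivalent to $C\equiv 1+a$.

\smallskip
\emph{Step 1: Equality in \eqref{eq.bound} implies $C\equiv1+a$ and $\{Y^*\geq a\}=\{T<\infty\}$.}
Let $\tau=\inf\{t:Y_t\geq a/2\}\leq T$, and let $R=\tau\wedge n$ for a positive integer $n$. If
$Y^*\geq a$, then $\inf_{t\geq R}W_t=1$, so $\sup_{t\geq R}N_t\geq C_R$ by the lemma. Thus
\[
\frac1{1+a}=P\{Y^*\geq a\}\leq E\Big[\frac{N_R}{C_R}\Big]\leq\frac{E[N_R]}{1+a}\leq\frac1{1+a},
\]
which forces $C_R=1+a$. As $n$ is arbitrary, $C$ is constant on $[0,\tau]$, and it remains to show that
$\tau=T$. By \eqref{eq.before}, $[Y,Y]=0$ and $G=Y$ on $[0,\tau]\cap[0,T)$. So ($*$) applies to $G^\tau$
and gives $Y_\tau\leq 0$ on $\{\tau<T\}$. But $Y_\tau\geq a/2$ on this event, which is therefore null.

\smallskip
\emph{Step 2: If $C\equiv 1+a$, then $P\{T<\infty\}=1/(1+a)$ if and only if (iii) and (iv) hold.}
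Here $N=(1+a)/W$ is a bounded supermartingale, and its limit satisfies
\[
1\geq E[N_\infty]=(1+a)P\{T<\infty\}+E[N_\infty1_{\{T=\infty\}}].
\]
So $P\{T<\infty\}=1/(1+a)$ if and only if $N$ is a martingale and $N_\infty=0$ on $\{T=\infty\}$. The
second requirement is (iv). The first holds if and only if $G$ is a local martingale, by \eqref{eq.N}
and the local boundedness of $N_-/W_-$ and its reciprocal. This is equivalent to (iii). Indeed, (i) gives
$G_s\leq\max(a,G_t)$ for $s\leq t$, so if the supermartingale $G$ is a local martingale, Fatou's lemma
makes it a submartingale as well.

\smallskip
The two steps show that equality implies (i)--(iv). Conversely, (i)--(iv) and Step 2 give
$P\{Y^*\geq a\}\geq P\{T<\infty\}=1/(1+a)$, and equality follows from (a). Finally, if the original
process satisfies Condition \ref{cond.timed} and (i), then ($*$) applied to $Y_t+\mu t$ gives
$Y_t\leq-\mu t$ for $t<T$, and (iv) follows.
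\end{proof}

\section{Discrete time processes}\label{sec.discrete}

\begin{cond}\label{cond.discrete}
$(S_k:k\geq0)$ is an adapted sequence with $S_0=0$ and increments $U_j=S_j-S_{j-1}$, $\gamma>0$, and
$S_k+\gamma\sum_{j\leq k}U_j^2$ is a supermartingale.
\end{cond}

For such sequences the proof of the bound needs no stochastic calculus. With $\gamma=1$, the wealth is
the finite product
\[
N_k=\prod_{j\leq k\wedge T}\Big(1+\frac{U_j+U_j^2}{W_{j-1}}\Big),
\]
and \eqref{eq.before} is the identity
\[
\Big(1+\frac{u+u^2}{w}\Big)(w-u)=w+\frac{u^2(w-u-1)}{w},
\]
with $w=W_{j-1}$ and $u=U_j$. Hajek \cite[Section 4]{Hajek} proves the bound in this setting and shows
that it can be approached arbitrarily closely. Property (iv) shows that it is never attained.

\begin{proposition}\label{prop.discrete}
Under Condition \ref{cond.discrete}, $P\{\sup_kS_k\geq a\}<1/(1+\gamma a)$ for every $a>0$.
\end{proposition}

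\begin{proof}
Apply Proposition \ref{prop.main} to $Y_t=S_{\lfloor t\rfloor}$, with the filtration
$({\cal F}_{\lfloor t\rfloor})$. In case of equality, (i) would give $Y=0$ on $[0,T)$. Then (iv) would
give $P\{T<\infty\}=1$, contrary to (a).
\end{proof}

\section{Discussion}\label{sec.discussion}

The closest earlier argument is that of \cite[Section 3]{Hajek}. In the present notation it shows that
$1/W$ is a supermartingale, and the choice of $W$ is taken from there. That argument introduces a
truncated process and compares its drift and quadratic variation with those of the original. It then
expands $1/W$ by It\^o's formula, bounds the jump term and the continuous second order term separately,
and reassembles them. The equality cases are found for the truncated process and then transferred back.

Working with the product $NW$ removes these steps. The process $N$ is a supermartingale by construction.
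No function is differentiated, and the exact identity \eqref{eq.before} covers jumps and continuous
variation together. An overshoot only enriches the gambler, so nothing is truncated. What is needed in
exchange is the existence of the stochastic exponential, a general fact unrelated to the drift condition.
The proof of (b) also settles two points that \cite{Hajek} passes over: $Y^*$ might equal $a$ without
being attained, and a local martingale need not be a martingale.

The identity explains the form of the extremal processes. The stake in \eqref{eq.N} is the one that
cancels the $dY$ terms in $d(NW)$. After that cancellation, each unit of quadratic variation adds $N_-$
to the product through $G$, and subtracts $N_-(1+\Delta Y)/W_-$ through the covariation. The two amounts
agree only for a move that ends exactly at $a$. Any variation spent below $a$ leaves the gambler with a
surplus, and makes the bound strict.

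\section{Related inequalities}\label{sec.related}

\subsection{The Dubins--Savage inequality}

Let $(M_k)$ be a square integrable martingale with $M_0=0$, whose increments have conditional variances
$v_j$. Dubins and Savage \cite{DS} proved that, for $a,\gamma>0$,
\[
P\Big\{M_k\geq a+\gamma\sum_{j\leq k}v_j\ \text{ for some }k\Big\}\leq\frac1{1+\gamma a};
\]
see also \cite{Doob} and \cite[Lemma 1]{WR}. Under Condition \ref{cond.discrete},
$E[U_j|{\cal F}_{j-1}]\leq-\gamma\,\mathrm{Var}(U_j|{\cal F}_{j-1})$, so the martingale part $M$ of $S$
satisfies $S_k\leq M_k-\gamma\sum_{j\leq k}v_j$. The non-strict discrete time bound, and the function
$1/(1+\gamma a)$, therefore go back to \cite{DS}. That inequality is not used above.

\subsection{Ville's inequality}

Bounding a probability by exhibiting a gambler who becomes rich on the event in question is the method
of Ville \cite{Ville}. For increments with only two moments, factors kept positive by a quadratic term
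appear in the work of Catoni \cite{Catoni} and of Wang and Ramdas \cite{WR}, where they lead to
exponential bounds for transformed increments. Before time $T$, the process $W/W_0$ is itself a
stochastic exponential, so \eqref{eq.before} can also be read as a case of Yor's product formula
\cite{Yor}. An exact account of the slack in Ville's inequality is given in \cite{ExactVille}. In
Proposition \ref{prop.main}(b), properties (i) and (ii) keep $N$ from exceeding $1+a$, property (iii)
keeps it from losing mean, and property (iv) leaves it no wealth on the paths that fail to reach $a$.

\end{document}
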